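# Generic Well-Posedness Can Fail for Most Fixed Constraint Sets

Claude

*Autonomous unpublished manuscript*

Consider the problem of minimizing a continuous function $f$, bounded from below, over a closed subset $A$ of a complete metric space $X$. Revalski [16] proved that most couples $(A,f)$, in the sense of Baire category, are well-posed: the solution exists, is unique and depends continuously on $A$ and $f$. He obtained the same result for convex problems in a bounded closed convex subset of a Banach space. Since the constraint set is often prescribed, one would like to improve these theorems to the statement that *for most $A$, most $f$ give a well-posed problem*. This would follow from the Kuratowski–Ulam theorem if the space of functions were separable.

We show that the opposite can be true. In every infinite-dimensional Banach space, for most closed sets $A$ the functions giving a well-posed problem form a *nowhere dense* set. We determine the complete metric spaces in which the improvement is valid, and do the same with the roles of $A$ and $f$ exchanged. In one separable space, ill-posedness is typical in both orders.

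In the convex case we suppose that the bounded ambient set is symmetric or has closed affine hull (slightly less is needed). Then a fixed convex constraint set gives generic well-posedness exactly when it is weakly compact or does not lie in arbitrarily thin slices of the ambient set. Allowing arbitrary bounded closed convex ambient sets, we show that nowhere density for most constraint sets occurs in precisely the non-reflexive Banach spaces.

Later generic principles (see [9] and the survey [8]) treat a space of problems as a whole. The closest earlier result known to us is due to Revalski and Zhivkov [17]. They showed that Tykhonov well-posedness implies the above well-posedness for all continuous problems exactly when every continuous function on $X$ is uniformly continuous. We know of no earlier description of what happens for a typical fixed constraint set outside that class.

## 1. Notations, Definitions and Main Results

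Let $(X,p)$ be a non-empty complete metric space. Only small distances matter, so we take $p$ bounded; on a whole Banach space the norm distance is truncated at 1. As in [16], $\mathscr F(X)$ is the space of non-empty closed sets with the Hausdorff distance $p_H$, and $C_b(X)$ is the space of continuous functions bounded from below, with uniform convergence. Both spaces are completely metrizable. We write $\|f-g\|=\sup_X|f-g|\le\infty$.

Open and closed balls are denoted by $B(x;r)$ and $B[x;r]$, and $A_\varepsilon=\{x\in X:p(x,A)\le\varepsilon\}$. A set $S$ is *$\varepsilon$-dense* if $S_\varepsilon=X$. A set or sequence is *$\varepsilon$-separated* if its mutual distances are at least $\varepsilon$. "Most" means "all outside a set of first category". Put
$$M(A,f)=\inf_A f,\qquad L_{A,f}(\varepsilon)=\{x\in A_\varepsilon: f(x)\le M(A,f)+\varepsilon\}.$$

**Definition 1.1** ([16]). The problem $(A,f)$ is *well-posed* if $\operatorname{diam}L_{A,f}(\varepsilon)\to0$ as $\varepsilon\to0$.

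For continuous $f$ this is equivalent to Hadamard well-posedness [16, Proposition 1.6]. Tykhonov well-posedness is the same requirement for the sets $A\cap L_{A,f}(\varepsilon)$. Either property gives a unique solution.

We take two facts from [16], Lemma 1.3 and the proof of Theorem 1.8. The function $M$ is upper semicontinuous, and the sets
$$G_n=\{(A,f):\ \operatorname{diam}L_{A,f}(\varepsilon)<1/n\ \text{ for some }\varepsilon>0\}$$
are open. The set of well-posed problems is $D=\bigcap_nG_n$. Its sections
$$D_A=\{f:(A,f)\in D\},\qquad D^f=\{A:(A,f)\in D\}$$
are $G_\delta$-sets, so they are residual as soon as they are dense.

We shall use the uniform infimum (cf. [12]) and the *gap*:
$$m(A,f)=\sup_{\varepsilon>0}M(A_\varepsilon,f),\qquad \gamma(A,f)=M(A,f)-m(A,f)\ge0 .$$
Clearly $m(A,f)\le\liminf f(y_k)$ whenever $p(y_k,A)\to0$, and there is a sequence with
$$p(y_k,A)\to0,\qquad f(y_k)\to m(A,f).\tag{1.1}$$

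**Lemma 1.2.**

a) For every $A$, the set $\{f:\gamma(A,f)>0\}$ is open and disjoint from $D_A$.

b) If $\gamma(A,\cdot)$ vanishes on an open set $U$, then $D_A\cap U$ is dense in $U$.

c) For every $f$ we have $\gamma(A,f)=0$ for most $A$.

d) (Cf. [13].) For every $A$, the problem $(A,f)$ is Tykhonov well-posed for most $f$.

**Proof.** a) Openness follows from $|\gamma(A,f)-\gamma(A,g)|\le2\|f-g\|$. The sequence (1.1) lies eventually in each $L_{A,f}(\varepsilon)$. If the problem is well-posed, the sequence converges to a point $x\in A$, and $m(A,f)=f(x)\ge M(A,f)$.

b) Let $f\in U$, $M=M(A,f)$ and $\varepsilon,\eta>0$. Choose $x_0\in A$ with $f(x_0)<M+\eta$ and put $g=f+\varepsilon p(\cdot,x_0)$. Since the gap is zero, $f>M-\eta$ on $A_\tau$ for some $\tau\in(0,\eta)$. For $x\in L_{A,g}(\tau)$ we get
$$M-\eta+\varepsilon p(x,x_0)<g(x)\le g(x_0)+\tau<M+2\eta ,$$
so $p(x,x_0)<3\eta/\varepsilon$. Thus each open set $\{g\in U:(A,g)\in G_n\}$ is dense in $U$, and Baire's theorem applies.

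c) The upper semicontinuous function $M(\cdot,f)$ is continuous at most $A$ (Fort [5]). At such $A$ the gap is zero because $p_H(A_\varepsilon,A)\le\varepsilon$.

d) The set of $g$ such that $\operatorname{diam}(A\cap L_{A,g}(\tau))<1/n$ for some $\tau>0$ is open. It is dense by the computation in b), which needs no assumption on the gap when $x\in A$. ∎

Call a sequence $(y_k)$ *asymptotic to $A$* if $y_k\notin A$, $p(y_k,A)\to0$, and no subsequence converges.

**Proposition 1.3.** Let $A\in\mathscr F(X)$.

a) $D_A$ is dense iff no sequence is asymptotic to $A$.

b) $D_A$ is nowhere dense iff every open set meeting $A$ contains a sequence asymptotic to $A$.

**Proof.** If $\gamma(A,f)>0$, a tail of the sequence (1.1) lies in $\{f<M(A,f)\}$ and is asymptotic to $A$. Conversely, the terms of an asymptotic sequence form a closed set disjoint from $A$. Hence there is a continuous $h:X\to[0,1]$ equal to 1 on $A$ and to 0 on the sequence, and $\gamma(A,h)=1$. Together with Lemma 1.2 this proves a).

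Assume the condition in b), and let $f$ and $\varepsilon>0$ be given. Take an asymptotic sequence in $\{f<M(A,f)+\varepsilon\}$ and the corresponding $h$. Then $\gamma(A,f+2\varepsilon h)\ge\varepsilon$, so the open set in Lemma 1.2 a) is dense.

If the condition fails, some ball $B(x_0;r)$ with $x_0\in A$ contains no asymptotic sequence. For $\|f-p(\cdot,x_0)\|<r/2$ the set $\{f<M(A,f)\}$ lies in this ball, so $\gamma(A,f)=0$. By Lemma 1.2 b), $D_A$ is somewhere dense. ∎

Let $I_\eta$ be the set of points $x$ with $B(x;\eta)=\{x\}$.

**Lemma 1.4.** Suppose that $A_0\in\mathscr F(X)$ contains an $\varepsilon$-separated sequence $(x_k)$ with $B(x_k;\varepsilon)\cap I_{1/k}=\emptyset$. Then for most $A\in B(A_0;\varepsilon/4)$ the set $\bigcup_kB(x_k;\varepsilon/4)$ contains a sequence asymptotic to $A$.

**Proof.** Let $V_n$ consist of those $A\in B(A_0;\varepsilon/4)$ for which there are $k\ge n$ and $y\in B(x_k;\varepsilon/4)$ with $0<p(y,A)<1/n$. This set is open.

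Given $A\in B(A_0;\varepsilon/4)$ and a large $k$, choose $y\in A\cap B(x_k;\varepsilon/4)$. Since $y\notin I_{1/k}$, there is $b$ with $0<p(y,b)<1/k$. The set $(A\setminus B(y;1/k))\cup\{b\}$ is within $2/k$ of $A$ and belongs to $V_n$. So $V_n$ is dense in the ball. For $A\in\bigcap_nV_n$ the witnessing points $y$ form the required sequence. ∎

**Theorem 1.5.**

a) $D_A$ is residual for most $A$ iff the following condition holds:

(P) for every $\varepsilon>0$ there are $\eta>0$ and a finite set $F$ such that $F\cup I_\eta$ is $\varepsilon$-dense.

If $X$ has no isolated points, (P) means that $X$ is compact.

b) Let $X$ be separable, or a Banach space. Then $D_A$ is nowhere dense for most $A$ iff no point of $X$ has a compact neighborhood.

**Proof.** a) If (P) fails for $\varepsilon$, choose inductively $x_k$ at distance greater than $\varepsilon$ from $\{x_1,\dots,x_{k-1}\}\cup I_{1/k}$. By Lemma 1.4 and Proposition 1.3, $D_A$ is not dense for most $A$ in some ball.

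Assume (P). Let $A$, $\varepsilon$ and $n$ be given, and take $F,\eta$ from (P). The set $A'=(F\cup I_\eta)\cap A_{2\varepsilon}$ is closed and within $2\varepsilon$ of $A$. Let $p_H(A'',A')<r$, where $4r<\min(\eta,1/n)$, and let $(y_k)$ be asymptotic to $A''$.

For large $k$ we have $0<p(y_k,A'')<r$. Hence $y_k\notin I_\eta$, which gives $p(y_k,I_\eta)\ge\eta$. Since $p(y_k,A')<2r$, it follows that $p(y_k,F)<2r$. As $F$ is finite, $(y_k)$ is not $1/n$-separated.

So, for each $n$, the sets with no $1/n$-separated asymptotic sequence contain a dense open subset of $\mathscr F(X)$. By completeness every asymptotic sequence has a separated subsequence. Thus most sets have no asymptotic sequence, and Proposition 1.3 a) applies.

b) Suppose that a non-empty open set $U$ has compact closure. The sets $A$ meeting $U$ form a non-empty open family, and for them $D_A$ is somewhere dense by Proposition 1.3 b). From now on assume that there is no such $U$. In particular $X$ has no isolated points.

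First let $X$ be separable, and let $U$ belong to a countable base. Let $\mathscr E_U$ be the family of sets $A$ which meet $U$ but have no asymptotic sequence in $U$. Take $A\in\mathscr E_U$, $a\in A\cap U$ and an arbitrarily small $r$ with $B(a;2r)\subset U$. The ball $B(a;r)$ contains an $\varepsilon$-separated sequence $(x_k)$ for some $\varepsilon\in(0,r)$. By Lemma 1.4, $\mathscr E_U$ is of first category in a neighborhood of $A\cup\{x_1,x_2,\dots\}$.

Thus $\mathscr E_U$ lies in the closure of the union of the open sets in which it is of first category. By the Banach category theorem [14, Chapter 16], $\mathscr E_U$ is of first category. Proposition 1.3 b) applies to every $A$ outside the countably many families $\mathscr E_U$.

Now let $X$ be an infinite-dimensional Banach space. Given $A$ and a small $r>0$, let $N$ be a maximal $4r$-separated subset of $A$, and let $S$ be an infinite $r/2$-separated set of vectors of norm $r$. The closed set $N+S$ is within $5r$ of $A$, and each point of $N$ is at distance $r$ from it.

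Let $p_H(A'',N+S)<r/8$ and $a\in A''$. Then $a$ is within $9r/8$ of some $x\in N$. So $B(a;3r)$ contains the point $x\notin A''$, and it contains an infinite $r/4$-separated subset of $A''$.

Since $r$ is arbitrarily small, for most $A$ every ball centered in $A$ contains both a point outside $A$ and a separated sequence in $A$. Move the $k$-th term of this sequence off $A$ by less than $1/k$, staying in the ball. The result is asymptotic to $A$, and Proposition 1.3 b) applies again. ∎

We next fix the function and vary the set. The obstruction is now a different one.

**Definition 1.6.** An *archipelago* is a sequence of pairwise disjoint non-empty sets $B_k\subset X$ such that $\operatorname{diam}B_k\to0$ and $\rho:=\inf_k\operatorname{dist}(B_k,X\setminus B_k)>0$.

Any union of the $B_k$ is open and closed. Compact spaces and connected spaces contain no archipelago.

**Lemma 1.7.** Let $(B_k)$ be an archipelago, and let $W$ be the open and closed set of functions in $C_b(X)$ bounded on $\bigcup_kB_k$. For $f\in W$ put
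$$\mu_k=\inf_{B_k}f,\qquad\mu=\limsup_k\mu_k,\qquad J=\{k:\mu_k>\mu\}.$$
Then $J$ is infinite for most $f\in W$. For such $f$, if $A$ meets every $B_k$ with $k\in J$ and $f>\mu$ on $A$, then $(A,f)$ has a positive gap or has no solution.

**Proof.** The set of $f\in W$ with $\mu_k>\mu$ for some $k\ge n$ is open. To see that it is dense, choose $k\ge n$ with $\mu_k>\mu-\varepsilon$ and add $\varepsilon$ to $f$ on $B_k$. This proves the first assertion.

For the second, $\mu_k\to\mu$ along $J$ and $\operatorname{diam}B_k\to0$. Hence $m(A,f)\le\mu<f(x)$ for every $x\in A$. ∎

**Theorem 1.8.**

a) $D^f$ is residual for most $f$ iff $X$ contains no archipelago.

b) Let $X$ be separable, and let every non-empty open set contain an archipelago. Then most $f$ have the property that $(A,f)$ has no solution for most $A$.

**Proof.** a) Let $(B_k)$ be an archipelago and let $f\in W$ have infinite $J$. Every $A$ at Hausdorff distance less than $\rho$ from $\bigcup_{k\in J}B_k$ lies in this union and meets each of its members. By Lemma 1.7, $D^f$ is not dense for most $f$ in the non-empty open set $W$.

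Now suppose that there is no archipelago, and fix $\varepsilon>0$. The set $I_\varepsilon$ is finite, since otherwise its singletons would give an archipelago. Moreover there is $r\in(0,\varepsilon/4)$ with
$$\operatorname{diam}B(x;\varepsilon)>4r\quad\text{for all }x\notin I_\varepsilon.$$
Indeed, balls of radius $\varepsilon$ and diameter less than $\varepsilon/2$ are either equal or disjoint, and each is at distance at least $\varepsilon/2$ from its complement. A sequence of them with diameters strictly decreasing to zero would be an archipelago.

Let $N$ be a maximal $3\varepsilon$-separated subset of $X\setminus I_\varepsilon$. For $x\in N$ choose $a_x,b_x\in B(x;\varepsilon)$ with $p(a_x,b_x)>4r$. All the balls $B(a_x;r)$, $B(b_x;r)$ are at mutual distances at least $2r$. Let $O_\varepsilon$ be the set of $g\in C_b(X)$ which are one-to-one on $I_\varepsilon$ and satisfy
$$\kappa:=\inf_{x\in N}\Big|\inf_{B(b_x;r)}g-\inf_{B(a_x;r)}g\Big|>0 .$$
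This set is open. To prove density, select from each pair of balls one with the larger infimum. Add a small positive multiple of a bounded continuous function equal to 1 on the selected balls and to 0 on the others. Then adjust the values on the finite set $I_\varepsilon$.

Let $g\in O_\varepsilon$, and name the points so that the larger infimum is always at $b_x$. Given $A$, put $F=A\cap I_\varepsilon$ and $N'=\{x\in N:p(x,A)<3\varepsilon\}$. If $N'=\emptyset$, then $A=F$ and $(A,g)$ is well-posed. Otherwise let
$$\beta=\inf_{x\in N'}\ \inf_{B(b_x;r)}g .$$
Since $\kappa>0$, there are $x\in N'$ and $a\in B(a_x;r)$ with $g(a)<\beta$. Put $F'=F$ if $g$ takes a value below $\beta$ on $F$, and $F'=F\cup\{a\}$ otherwise.

The closed set $A'=F'\cup\{b_x:x\in N'\}$ is within $5\varepsilon$ of $A$. The function $g$ has a unique minimum point on the finite set $F'$, with value below $\beta$, while $g\ge\beta$ on all $B(b_x;r)$, $x\in N'$. By continuity $(A',g)$ is well-posed. Consequently $D^g$ is dense for every $g\in\bigcap_jO_{1/j}$.

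b) Take a countable base $(U_i)$ of non-empty sets and an archipelago in each $U_i$. By Lemmas 1.7 and 1.2 d), most $f$ have the following two properties for every $i$. If $f$ is bounded on $U_i$, the corresponding set $J$ is infinite; and $f$ has only one minimum point on $\overline{U_i}$. Fix such an $f$. It has at most countably many local minimum points.

The space has no isolated points, so the closed sets containing a given point form a nowhere dense family. By Lemma 1.2 c), the family $\mathscr R$ of sets $A$ which contain no local minimum point of $f$ and have $\gamma(A,f)=0$ is residual. It suffices to show that
$$\mathscr S=\{A\in\mathscr R:(A,f)\text{ has a solution}\}$$
is nowhere dense.

Let $A\in\mathscr S$ have a solution $x_0$, and let $r>0$. Since $x_0$ is not a local minimum point, there are $c<f(x_0)=m(A,f)$ and $U_i\subset B(x_0;r)$ with $f<c$ on $U_i$. Choose $\tau>0$ with $f>c$ on $A_\tau$. For the archipelago in $U_i$ we have $\mu\le c$.

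The set $A_0=A\cup\bigcup_{k\in J}B_k$ is within $r$ of $A$. If $p_H(A',A_0)<\min(\tau,\rho)$, then $A'$ lies in $A_\tau\cup\bigcup_{k\in J}B_k$ and meets every $B_k$, $k\in J$. Thus $f>\mu$ on $A'$, and $A'\notin\mathscr S$ by Lemma 1.7. ∎

**Corollary 1.9.**

a) In every infinite-dimensional Banach space, $D^f$ is residual for most $f$, while $D_A$ is nowhere dense for most $A$.

b) There is a separable complete metric space in which $D_A$ is nowhere dense for most $A$, and in which most $f$ attain no minimum on most $A$.

**Proof.** Part a) follows from Theorems 1.5 b) and 1.8 a).

For b), let $X$ be the set of sequences of positive integers. For $x\ne y$ put $p(x,y)=2^{-(x_1+\dots+x_n)}$, where $n\ge0$ is the length of their longest common initial segment. This ultrametric induces the product topology. It is complete because the coordinates of a Cauchy sequence stabilize one after another.

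Fix $s_1,\dots,s_n$ with sum $\sigma$. The cylinder determined by $(s_1,\dots,s_n,k)$ has diameter $2^{-\sigma-k}$ and is at distance $2^{-\sigma}$ from its complement. Hence every non-empty open set contains an archipelago, and none has compact closure. Apply Theorems 1.5 b) and 1.8 b). ∎

In both parts of the corollary, $D$ itself is a dense $G_\delta$-set by [16]. The Kuratowski–Ulam theorem is known to fail in general without a countability assumption (see [6]); here the well-posed problems themselves give a counterexample. Single problems with a positive gap are also known (e.g. [15, Counterexample 3.3]). Proposition 1.3 a) is an analogue, for one set, of the result of [17].

## 2. Convex case

In this section $X$ is a bounded closed convex subset, with more than one point, of a real Banach space $E$. The metric $p$ is the norm distance and $\Delta=\operatorname{diam}X$. We denote by $\mathscr K(X)$ and $\mathrm{Conv}_b(X)$ the convex members of $\mathscr F(X)$ and $C_b(X)$. Sections and category now refer to these two complete spaces. Lemma 1.2 holds with the same proof, because $K_\varepsilon$ and $f+\varepsilon p(\cdot,x_0)$ are convex when $K$ and $f$ are.

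Let $\mathscr A$ be the set of continuous affine functions $s$ on $E$ with $\inf_Xs=0$ and $\sup_Xs=1$.

**Definition 2.1.** The *depth* of $K\in\mathscr K(X)$ is
$$\delta(K)=\inf_{s\in\mathscr A}\ \sup_Ks .$$
The set $X$ is *regular* if at least one of the following holds:

(R1) there are $x_0\in X$ and $\alpha>0$ with $x_0-\alpha(X-x_0)\subset X$;

(R2) the affine hull of $X$ is closed.

Thus $\delta(K)=0$ means that $K$ lies in slices of $X$ of arbitrarily small relative width. Centrally symmetric sets and sets with interior points are regular.

**Theorem 2.2.** Let $X$ be regular and $K\in\mathscr K(X)$. The following are equivalent:

a) $D_K$ is dense in $\mathrm{Conv}_b(X)$;

b) $\gamma(K,f)=0$ for every $f\in\mathrm{Conv}_b(X)$;

c) $K$ is weakly compact or $\delta(K)>0$.

Regularity is needed only to deduce b) from $\delta(K)>0$.

We need three lemmas. The first constructs convex functions with a gap, and the other two rule such functions out.

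**Lemma 2.3.** Let $\delta(K)=0$. Let $q_1\le q_2\le\dots$ be continuous convex functions from $X$ to $[0,1]$ whose pointwise limit $q$ is continuous and satisfies $q\ge\theta>0$. Let $z_j\in K$ satisfy $q_j(z_j)=0$. Then there are a continuous convex $h:X\to[0,1]$ and points $y_j\in X$ such that
$$\inf_Kh\ge\theta/2,\qquad\|y_j-z_j\|\le\Delta/j,\qquad h(y_j)\le1/j .$$

**Proof.** Choose $s_i\in\mathscr A$ with $2i\sup_Ks_i\le2^{-i-1}\theta$, and $w_i\in X$ with $s_i(w_i)\ge1/2$. Put
$$h_n=q_n-\sum_{i<n}2i\,s_i,\qquad h=\sup_nh_n .$$
Then $h$ is convex and $0\le q_1\le h\le1$. On $K$ we have $h\ge q-\theta/2\ge\theta/2$.

Let $H_N=\max_{n\le N}h_n$. Since $s_i\ge0$ on $X$, we have $h_n\le h_N+q-q_N$ for $n\ge N$. Hence
$$H_N\le h\le H_N+q-q_N .$$
Both bounds are continuous and converge pointwise to $h$. So $h$ is both lower and upper semicontinuous.

Finally let $y_j=(1-1/j)z_j+w_j/j$. For $n\le j$ convexity gives $h_n(y_j)\le q_j(y_j)\le1/j$. For $n>j$ we have $h_n(y_j)\le1-2j\,s_j(y_j)\le0$. ∎

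**Lemma 2.4.** Let $X$ be regular, $K\in\mathscr K(X)$, $f\in\mathrm{Conv}_b(X)$, $c>m(K,f)$ and $t>0$. Then there are $y\in X$ and $z\in K$ with $f(y)<c$ and $z-y\in t\,\overline{(X-X)}$.

**Proof.** Under (R2), the space $\bigcup_nn(X-X)$ is a Banach space. By Baire's theorem, $\overline{X-X}$ is a neighborhood of zero in it. The assertion then follows from (1.1).

Under (R1) we may assume $x_0=0$, so that $X-X\subset(1+1/\alpha)X$. We are free to decrease $t$. For small $t\in(0,1)$ the set $K'=(1-t)K$ satisfies
$$m(K',f)\le(1-t)m(K,f)+tf(0)<c .$$
We claim that $M(K',f)=m(K',f)$.

Take $y_k\in X$ and $z_k\in K'$ with $v_k=z_k-y_k\to0$ and $f(y_k)\to m(K',f)$. Put $\lambda=t/(1+1/\alpha)$. For every $u\in K'$ we have $u+\lambda v_k\in(1-t)X+tX=X$, and
$$\frac{(u+\lambda v_k)+\lambda y_k}{1+\lambda}=\frac{u+\lambda z_k}{1+\lambda}\in K'.$$
By convexity, and by continuity of $f$ at $u$,
$$(1+\lambda)M(K',f)\le f(u+\lambda v_k)+\lambda f(y_k)\longrightarrow f(u)+\lambda m(K',f).$$
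Taking the infimum over $u\in K'$ proves the claim.

So there is $z\in K$ such that $y=(1-t)z$ has $f(y)<c$. Also $z-y=tz\in t(X-X)$. ∎

**Lemma 2.5.** Let $X$ be regular, $\delta(K)>0$, $f\in\mathrm{Conv}_b(X)$ and $c>m(K,f)$. Then there is $z\in K$ such that $K_1=\frac12(z+K)$ satisfies $\delta(K_1)>0$ and $m(K_1,f)<c$.

**Proof.** For every $z\in K$ we have $\delta(K_1)\ge\delta(K)/2$, because the members of $\mathscr A$ are non-negative on $X$. It remains to secure the second inequality.

By the definition of depth, every $x^*\in E^*$ satisfies
$$\sup_Xx^*-\inf_Kx^*\ge\delta(K)\big(\sup_Xx^*-\inf_Xx^*\big).$$
The separation theorem therefore gives $\delta(K)\,\overline{(X-X)}\subset\overline{X-K}$.

Fix $x_0\in K$. By continuity there are $\sigma\in(0,1)$ and $C$ such that $f\le C$ on $X'=(1-\sigma)x_0+\sigma X$. Since $(1-\sigma)x_0+\sigma K\subset K$, we have $\sigma(X-K)\subset X'-K$. Hence
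$$\sigma\delta(K)\,\overline{(X-X)}\subset\overline{X'-K}.\tag{2.1}$$

Choose $c'\in(m(K,f),c)$ and then $\tau\in(0,1)$ with
$$c'':=(1-\tau/2)c'+\tau C/2<c .$$
Apply Lemma 2.4 with $c'$ and $t=\tau\sigma\delta(K)$ to obtain $y$ and $z$. By (2.1) there are $u_k\in X'$ and $w_k\in K$ with $\tau(u_k-w_k)\to z-y$. Take also $y_k\in X$ and $z_k\in K$ with $y_k-z_k\to0$ and $f(y_k)<c'$. The points
$$x_k=\tfrac12\big(y+(1-\tau)y_k+\tau u_k\big)\in X$$
satisfy $f(x_k)\le c''$. Their distances from the points $\frac12\big(z+(1-\tau)z_k+\tau w_k\big)\in K_1$ tend to zero. Thus $m(K_1,f)\le c''$. ∎

**Proof of Theorem 2.2.** Assertions a) and b) are equivalent by Lemma 1.2.

c) ⇒ b). Let $c>m(K,f)$. We show that $M(K,f)\le c$.

Suppose that $K$ is weakly compact. Take $y_k\in X$ and $z_k\in K$ with $y_k-z_k\to0$ and $f(y_k)\le c$. A weak cluster point $z\in K$ of $(z_k)$ is also one of $(y_k)$. It therefore belongs to the closed convex set $\{f\le c\}$.

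Suppose that $\delta(K)>0$. Repeated use of Lemma 2.5 gives $K\supset K_1\supset K_2\supset\dots$ with $\operatorname{diam}K_n\le2^{-n}\Delta$ and $m(K_n,f)<c$. Let $z$ be their common point, and choose $y_n$ with $p(y_n,K_n)<1/n$ and $f(y_n)<c$. Then $y_n\to z$, so $f(z)\le c$.

b) ⇒ c). Let $K$ have depth zero and not be weakly compact. We first recall a known quantitative form of non-compactness (cf. [10]): there are $\theta>0$ and non-empty closed convex sets $K\supset C_1\supset C_2\supset\dots$ with
$$\sup_np(x,C_n)\ge\theta\Delta\quad\text{for all }x\in X.\tag{2.2}$$
Indeed, Šmulian's theorem gives a decreasing sequence $(C_n)$ of non-empty closed convex subsets of $K$ with empty intersection. Suppose that no decreasing sequence satisfies (2.2) for any $\theta>0$. Then some ball $B[x_1;1/2]$ meets every $C_n$, some ball $B[x_2;1/4]$ meets every $C_n\cap B[x_1;1/2]$, and so on. By completeness the sets $C_n\cap\bigcap_{i\le n}B[x_i;2^{-i}]$ have a common point, a contradiction.

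With $C_n$ as in (2.2), apply Lemma 2.3 to $q_n=p(\cdot,C_n)/\Delta$ and any $z_j\in C_j$. The limit $q$ is Lipschitz, so the hypotheses hold. We obtain $h$ with $\gamma(K,h)\ge\theta/2$. ∎

The number $m(K,f)$ is the value of the Fenchel dual problem. So Theorem 2.2 gives, for regular $X$, a necessary and sufficient condition for the absence of duality gaps. Under (R2), positive depth amounts to the qualification condition of Attouch and Brezis [1], and its sufficiency is not new. When the affine hull is not closed, their condition fails for every $K$, while Theorem 2.2 still applies under (R1).

The necessity part is in the spirit of Klee's examples [11] of disjoint convex sets which cannot be separated. For finite-dimensional programs with inequality constraints, feasible sets which never produce a duality gap were characterized by Ernst and Volle [4].

To pass to typical constraint sets, consider two conditions on $X$:

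(T) for every $\varepsilon>0$ there is $s\in\mathscr A$ such that $\{x\in X:s(x)\le\varepsilon\}$ is $\varepsilon$-dense in $X$;

(N) some bounded sequence $(x_n^*)$ in $E^*$ decreases to zero pointwise on $X$, but not uniformly.

**Theorem 2.6.**

a) If $X$ satisfies (T) and is not weakly compact, then for most $K$ the set $D_K$ is not dense. For regular $X$ the converse is also true.

b) If $X$ satisfies (T) and (N), then for most $K$ the set $D_K$ is nowhere dense.

**Proof.** Assume (T). The depth is an infimum of continuous functions of $K$, so the sets $\{K:\delta(K)<1/n\}$ are open. For $s$ as in (T), the closed convex set $K_{2\varepsilon}\cap\{s\le\varepsilon\}$ is within $2\varepsilon$ of $K$ and has depth at most $\varepsilon$. Hence $\delta(K)=0$ for most $K$.

For $r\in(0,1)$ write $K(r)=\overline{(1-r)K+rX}$. This set is within $r\Delta$ of $K$.

a) The weakly compact members of $\mathscr K(X)$ form a closed family, by Grothendieck's lemma [2, Chapter XIII]. This family is nowhere dense, since $K(r)$ contains a homothetic copy of $X$. Thus most $K$ violate condition c) of Theorem 2.2, and for them $D_K$ is not dense.

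Conversely, let $X$ be regular and let $D_K$ be non-dense for most $K$. By Theorem 2.2, arbitrarily near $X$ there are sets of depth zero which are not weakly compact. This gives (T) and shows that $X$ is not weakly compact.

b) The function $a(K)=\inf_n\sup_Kx_n^*$ is continuous, and $a(K(r))\ge r\,a(X)>0$. So most $K$ have both $\delta(K)=0$ and $a:=a(K)>0$. Fix such a $K$.

Let $f\in\mathrm{Conv}_b(X)$, $M=M(K,f)$ and $\varepsilon>0$. Choose $x_0\in K$ and $\tau\in(0,1)$ such that $f<M+\varepsilon$ on $B[x_0;2\tau\Delta]$. Take $u_j\in K$ with $x_j^*(u_j)\ge a/2$, and put
$$z_j=(1-\tau)x_0+\tau u_j,\qquad q_n=\max\Big(0,\ 1-\frac{2x_n^*}{\tau a}\Big).$$
The functions $q_n$ increase to 1 on $X$, and $q_j(z_j)=0$. Lemma 2.3 with $\theta=1$ gives $h$ and $(y_j)$, and $y_j\in B[x_0;2\tau\Delta]$ for $j\ge1/\tau$. For $g=f+4\varepsilon h$ we get
$$\|g-f\|\le4\varepsilon,\qquad M(K,g)\ge M+2\varepsilon,\qquad m(K,g)\le M+\varepsilon .$$
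So the open set of functions with a positive gap is dense. ∎

**Corollary 2.7.** If $E$ is reflexive, then $D_K$ is residual for every bounded closed convex $X\subset E$ and every $K\in\mathscr K(X)$. If $E$ is not reflexive, it contains

a) a bounded closed convex set $X$ for which $D_K$ is nowhere dense for most $K$;

b) a symmetric bounded closed convex set for which $D_K$ is not dense for most $K$.

**Proof.** In a reflexive space every $K$ is weakly compact, and Theorem 2.2 applies without regularity.

Let $E$ be non-reflexive. By James' theorem [10] there are bounded sequences $(x_k)$ in $E$ and $(x_n^*)$ in $E^*$ with $x_n^*(x_k)=1$ for $n\le k$ and $x_n^*(x_k)=0$ for $n>k$. Put
$$Y=\overline{\operatorname{conv}}\{x_{2k}:k\ge1\},\qquad Q=\Big\{\sum_{k\ge1}a_k2^{-k}x_{2k+1}:0\le a_k\le1\Big\},\qquad X=Y+Q .$$
The set $X$ is closed because $Q$ is compact.

The functionals $x_n^*-x_{n+1}^*$ are biorthogonal to $(x_k)$, hence non-negative on $X$. Also $x_n^*\to0$ pointwise on the closed span of the $x_k$, while $\sup_Xx_n^*\ge1$. Thus (N) holds.

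The functional $s_k=2^k(x_{2k+1}^*-x_{2k+2}^*)$ vanishes on $Y$ and equals $a_k$ on $Q$, so $s_k\in\mathscr A$. Replacing $a_k$ by zero moves a point by at most $2^{-k}\|x_{2k+1}\|$. This gives (T), and a) follows from Theorem 2.6 b).

For b) use $\overline{Y-Y}+Q-Q$. It satisfies (T) with the functions $(1+s_k)/2$. It contains a translate of $X$, which is not weakly compact by (N) and Dini's theorem. Apply Theorem 2.6 a). ∎

The failure also occurs for a standard ambient set. Let $P(\mathbb R)$ be the set of Borel probability measures on the line, placed in the dual of the space of bounded Lipschitz functions. It is bounded, closed and convex, and the norm induces on it the usual weak convergence of measures [3, Chapter 11].

**Corollary 2.8.** For most closed convex sets $K\subset P(\mathbb R)$, the set $D_K$ is nowhere dense in $\mathrm{Conv}_b(P(\mathbb R))$.

**Proof.** The integrals of $\min(1,(|t|-n)^+)$ give (N). The integral of $(1-|t|/\varepsilon)^+$ belongs to $\mathscr A$. It becomes zero when the mass of $(-\varepsilon,\varepsilon)$ is moved to the point $\varepsilon$, and this changes a measure by at most $2\varepsilon$ in norm. So (T) holds. ∎

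In contrast with Theorem 1.8, the other order causes no difficulty for convex problems. The proof uses the drop construction (compare Georgiev [7]).

**Proposition 2.9.** For every bounded closed convex $X$, the set $D^f$ is residual in $\mathscr K(X)$ for most $f\in\mathrm{Conv}_b(X)$.

**Proof.** By Lemma 1.2 b), $(X,f)$ is well-posed for most $f$. Fix such an $f$ and an integer $n$. By Lemma 1.2 c), it suffices to approximate each $K$ with $\gamma(K,f)=0$ by sets $K'$ with $(K',f)\in G_n$.

If $M(K,f)=\inf_Xf$, then $L_{K,f}(\tau)\subset L_{X,f}(\tau)$ and we take $K'=K$. Otherwise consider
$$\varphi(c)=\operatorname{dist}(K,\{f\le c\}),\qquad c>\inf_Xf .$$
This function is convex, hence continuous. It is positive for $c<M(K,f)$ and zero for $c>M(K,f)$. So we can choose $c$ with $d=\varphi(c)>0$ arbitrarily small.

Given $\eta\in(0,d)$, take $x$ with $f(x)\le c$ and $p(x,K)<d+\eta$, and take $\tau\in(0,\eta)$ with $\varphi(c+\tau)>d-\eta$. The closed convex set $K'=\operatorname{conv}(K\cup\{x\})$ is within $2d$ of $K$.

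Every $y\in L_{K',f}(\tau)$ has $p(y,K)>d-\eta$ and is within $\eta$ of a point $(1-\lambda)x+\lambda z$, with $z\in K$ and $\lambda\in[0,1]$. Hence $d-2\eta<(1-\lambda)(d+\eta)$, so $\lambda<3\eta/d$. It follows that $\|y-x\|\le\eta+3\eta\Delta/d$. For small $\eta$ we get $(K',f)\in G_n$. ∎

**Remark 2.10.** Theorem 2.2 cannot be strengthened in either of the following two ways.

First, regularity cannot be omitted. On $X=P(\mathbb R)$ let $f(\nu)=\int\sin^2(t^2)\,d\nu(t)$ and $K=\{f\ge1/2\}$. If $f(\nu)=1$, then $K\supset\frac12(\nu+X)$, so $\delta(K)\ge1/2$. But there are arbitrarily close pairs of Dirac measures at which $f$ equals 1 and 0. Hence $\gamma(K,f)=1/2$.

Second, a section which is not dense need not be nowhere dense. Let $X$ be the unit ball of $c_0$ and
$$K=\{x\in X:\ x_1=1,\ |x_i|\le x_2\text{ for }i\ge3\}.$$
This set has depth zero and is not weakly compact, so $D_K$ is not dense. However, let $g\in\mathrm{Conv}_b(X)$ satisfy $|g(x)-x_2|\le1/4$ on $X$, and write $x=(x_1,u)$. The function $g(x)-x_2$ is convex and bounded by $1/4$ on the unit ball in the variable $u$, so
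$$g(x)\ge g(x_1,0)+x_2-\|u\|/2 .$$
On $K_\tau$ we have $x_2\ge\|u\|-2\tau$ and $x_1\ge1-\tau$. Therefore every $x\in L_{K,g}(\tau)$ satisfies
$$\|u\|/2\le g(1,0)-g(x_1,0)+3\tau ,$$
and the right side tends to zero with $\tau$. Thus $(K,g)$ is well-posed, and $D_K$ has interior points. For nowhere density in the convex case we have obtained sufficient conditions only.
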